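\documentclass[11pt]{article}
\usepackage{natbib,amssymb,amsmath,amsthm,fullpage}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{alemma}{Lemma}
\renewcommand{\thealemma}{A.\arabic{alemma}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\sgn}{\operatorname{sgn}}

\begin{document}

\title{Tight Sign Error Control with an Unknown Error Distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study sign error control when each parameter is observed once, none of them need be zero, and the error distribution is unknown. We give a threshold procedure that controls the sign error rate for every parameter vector and every number $m$ of experiments, provided only that the errors are i.i.d.\ and symmetric. Its power is evaluated when the errors happen to be normal and the parameters are drawn from a fixed distribution $G$. Suppose that $G$ has tails bounded by a multiple of $\exp(-|\theta|^p)$ for some $p>1$, has no normal factor, and meets a skewness condition that holds for all but countably many exponential tilts. Then the limiting power equals that of the threshold oracle who knows both distributions. For $G$ with bounded support and a regular density, a quantitative form of the condition gives a power loss of $O((\log\log m)^3/\log m)$.

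We also treat errors known to be normal with an unknown variance, and threshold procedures that control the sign error proportion with probability tending to one. Unless the oracle infers every sign, it can be matched exactly when $G$ has no normal factor. Under regularity conditions we find the smallest possible loss, including its constant. The loss has order $\log\log m/\log m$ for asymmetric Laplace $G$ and $(\log m)^{-1/2}$ for Student $G$.
\end{abstract}

\section{Introduction}

Suppose that each of $m$ experiments is summarized by one observation,
\begin{equation}
Y_i=\theta_i+\varepsilon_i,\qquad \varepsilon_1,\ldots,\varepsilon_m\sim\text{i.i.d. }Q,
\label{m1}
\end{equation}
where $Q$ is symmetric about zero. If one agrees with \citet{tukey} that effects are hardly ever exactly zero, then the task is to report the signs of many $\theta_i$'s while getting few of them wrong \citep{gt}.

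\citet{yh} studied this task for $Q=N(0,1)$. Their benchmark is the tight control oracle, which knows the distribution $G$ of the parameters and uses the lowest threshold for $|Y_i|$ that meets the error target. They proposed two substitutes for it. One sharpens the procedure of \citet{by} by a factor of two, and needs no model for $G$ but is conservative. The other approaches the oracle when a parametric model for $G$ is correct. Both take the error distribution as known, as do the empirical Bayes method of \citet{stephens} and the adaptive procedures of \citet{lt}.

This assumption is especially hard to remove when there are no true nulls. The usual remedy is an empirical null \citep{efron,jc}, which is learned from the experiments with $\theta_i=0$. For a normal null with unknown mean and variance, \citet{rv} showed that the oracle Benjamini--Hochberg procedure can be mimicked uniformly only if the number of nonnull effects is of smaller order than $m/\log m$. Mirror estimates in the style of \citet{bc} need only symmetry. However, they bound the number of wrong positive signs by the whole negative tail, including the part due to negative effects. The model-free method of \citet{lr} uses a second replicate of the study.

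We show that the oracle can often be matched with no nulls, no replicates and no knowledge of $Q$ beyond its symmetry. Our procedure guards against every pair of distributions whose convolution fits the data. This device is due to \citet{donoho}, and was used in empirical Bayes problems with a known likelihood by \citet{iw}. Here the pair is never identified, because any part of the error could instead be signal. What makes tight control possible is that this particular ambiguity only lowers the number of sign errors. The harmful alternatives are those that treat part of the signal as error, and our results determine when these can be excluded and how fast.

The closest earlier results concern estimation. \citet{matias} and \citet{bm} studied deconvolution with an unknown noise level, and the minimax rates for the noise level in the latter paper have the orders seen in Table \ref{tab}. \citet{ks} give an upper confidence limit for the largest normal factor of a distribution. \citet{dh} observed that a suitably asymmetric $G$ can be recovered under an unknown symmetric error. Our results concern the power of procedures that remain valid for every parameter vector. They include an exact optimal constant at each fixed regular $G$ when the variance is unknown, and a rate when the whole error distribution is unknown.

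In Section 2 we define the procedure, prove finite-sample control, and find the largest attainable limiting power for any closed class of symmetric error distributions. Section 3 treats normal errors with unknown variance, and Section 4 treats arbitrary symmetric errors. Section 5 discusses limitations. Proofs are in the Appendix.

\section{Sign Error Rate Control Procedures}

\subsection{Marginal Sign Error Rate and the Oracle}

Fix a target $\alpha_S\in(0,1/2)$. A \emph{threshold procedure} chooses $\hat t\in[0,\infty]$ from the data, possibly with randomization, and reports the sign of $Y_i$ whenever $|Y_i|>\hat t$. Let
\[
R(t)=\#\{i:|Y_i|>t\},\qquad E(t)=\#\{i:|Y_i|>t,\ \theta_iY_i<0\},
\]
and write $R=R(\hat t)$. The sign error proportion is $\text{SEP}=E(\hat t)/(R\vee1)$. The sign error rate SER is its expectation at a fixed vector $\boldsymbol\theta$. For independent $\theta\sim H$ and $\varepsilon\sim Q$, put
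\[
e(t;H,Q)=\Pr(\varepsilon>t+|\theta|).
\]
If $H(\{0\})=0$, this is the probability that an experiment produces a sign error at threshold $t$.

Write $N_s$ for the centered normal distribution with variance $s$, $\phi_s$ for its density, and $\phi=\phi_1$. Let $\cN=\{N_s:s\ge0\}$, and let $\cS$ be the class of all distributions symmetric about zero. We always evaluate power in the hierarchical model
\begin{equation}
\theta_1,\ldots,\theta_m\sim\text{i.i.d. }G,\qquad G(\{0\})=0,\qquad Q=N_{\sigma^2},\quad\sigma>0,
\label{m2}
\end{equation}
with errors independent of the parameters, and with $G$ and $\sigma$ fixed as $m\to\infty$. In this model let $F=G*N_{\sigma^2}$, $r(t)=\Pr(|Y_1|>t)$ and $e(t)=e(t;G,N_{\sigma^2})$. The marginal sign error rate is $\text{MSER}(t)=e(t)/r(t)$. The probability of a sign error given $|Y_1|=t$ is $\ell(t)=e'(t)/r'(t)$, and
\[
\frac{1-\ell(t)}{\ell(t)}=\frac{\int\exp\{(2t|\theta|-\theta^2)/(2\sigma^2)\}\,dG(\theta)}{\int\exp\{(-2t|\theta|-\theta^2)/(2\sigma^2)\}\,dG(\theta)}.
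\]
So $\ell$ decreases strictly from $1/2$ to $0$. Since $\text{MSER}(t)$ is an average of $\ell$ over $(t,\infty)$, it also decreases strictly to $0$, and it is smaller than $\ell(t)$. The tight control oracle has threshold and power
\[
t_o=\min\{t\ge0:\text{MSER}(t)\le\alpha_S\},\qquad r_o=r(t_o).
\]

The following lemma says that moving a symmetric component from the error into the signal never creates sign errors.

\begin{lemma}\label{mono}
For any $H$, any $S,Q\in\cS$ and any $t\ge0$,
\[
e(t;H*S,Q)\le e(t;H,S*Q).
\]
The inequality is strict if $S=N_s$ with $s>0$ and $Q\in\cN$. It is also strict if $S$ is nondegenerate, $H$ has a positive density and $Q=N_s$ with $s>0$.
\end{lemma}

\subsection{Robust Tight Control Procedure}

Suppose that the analyst knows only that $Q$ lies in a class $\cQ\subset\cS$. Let $F_m$ be the empirical distribution of the data, let $\|\cdot\|$ be the supremum distance between distribution functions, and put $\eta_m=\{\log(8m^2)/(2m)\}^{1/2}+1/m$. The robust tight control procedure RTC$(\cQ)$ is as follows.
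\begin{enumerate}
\item Form the set $\cC=\{(H,Q):Q\in\cQ,\ \|H*Q-F_m\|\le\eta_m\}$, where $H$ ranges over all distributions.
\item Let $\hat t$ be the smallest $t\in\{0,|Y_1|,\ldots,|Y_m|\}$ such that
\[
\sup_{(H,Q)\in\cC}e(t;H,Q)+\eta_m\le(\alpha_S-1/m)\,R(t)/m.
\]
If there is no such $t$, or if $\cC$ is empty, infer no signs.
\end{enumerate}

\begin{theorem}\label{valid}
In model (\ref{m1}), for every $m$, every $\boldsymbol\theta\in\mathbb R^m$ and every $Q\in\cQ$, the procedure RTC$(\cQ)$ satisfies $\mathrm{SER}\le\alpha_S$ and $\Pr(\mathrm{SEP}>\alpha_S)\le1/m$.
\end{theorem}

Call a sequence of procedures \emph{$\cQ$-valid} if $\Pr(\text{SEP}>\alpha_S)\to0$ uniformly over $\boldsymbol\theta$ and $Q\in\cQ$. We compare power among such procedures. A constraint on the expectation alone would reward gambling between very long and very short lists, as \citet{nw} show for the false discovery rate.

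Call $(H,Q)$ a \emph{factorization} if $Q\in\cQ$ and $H*Q=F$. Let $\bar e(t)$ be the supremum of $e(t;H,Q)$ over all factorizations, and define
\[
\Pi_\cQ(\alpha)=\sup\{r(t):t\ge0,\ \bar e(t)\le\alpha r(t)\},\qquad\sup\emptyset=0.
\]
This function is nondecreasing, so it is continuous at all but countably many $\alpha$.

\begin{theorem}\label{envelope}
Let $\cQ\subset\cS$ be weakly closed and contain $N_{\sigma^2}$. In model (\ref{m2}), every $\cQ$-valid sequence of threshold procedures has $R/m\le\Pi_\cQ(\alpha_S)+o_P(1)$. If $\Pi_\cQ$ is continuous at $\alpha_S$, then RTC$(\cQ)$ has $R/m\to\Pi_\cQ(\alpha_S)$ in probability.
\end{theorem}

\section{Normal Errors with Unknown Variance}

We say that $G$ has a \emph{normal factor} if $G=G_0*N_s$ for some distribution $G_0$ and some $s>0$.

\begin{proposition}\label{iff}
Assume model (\ref{m2}). If $G$ has no normal factor, then RTC$(\cN)$ has $R/m\to r_o$ in probability. If $G$ has a normal factor and $t_o>0$, then $\Pi_\cN(\alpha_S)<r_o$.
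\end{proposition}

Thus not knowing the variance costs nothing in the limit when $G$ has bounded support, or is Laplace or Student. At finite $m$ the cost depends on how nearly $G$ has a normal factor, so smoother distributions are harder.

To measure smoothness, let $L$ be a function such that, for large $\xi$, $L(\xi)$ is nondecreasing and at least a positive multiple of $\log\xi$, and $L(\xi)/\xi^2$ decreases to zero. A function \emph{of type $\xi$} is a bounded function whose Fourier transform is supported in $[-\xi,\xi]$. We write $\hat g(\xi)=\int e^{i\xi x}g(x)\,dx$ and impose the following conditions on the density $g$ of $G$.
\begin{enumerate}
\item[(C1)] $g$ is continuous and positive, $\hat g$ is integrable, and $g(x+y)\le C_0e^{c_0|y|}g(x)$ for all $x,y$ and some constants $C_0,c_0$.
\item[(C2)] For each $s>0$, the function $g_x(y)=e^{-sy^2/2}g(x+y)/g(x)$ is within $e^{-(1+o(1))L(\xi)}$ of a function of type $\xi$ in supremum norm, uniformly in $x$ as $\xi\to\infty$.
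\item[(C3)] For some real $x_0$ and $\vartheta$, $\re\{e^{i\vartheta-i\xi x_0}\hat g(\xi)\}\ge\xi^{-1}e^{-(1+o(1))L(\xi)}$ as $\xi\to\infty$.
\end{enumerate}
Condition (C2) says that $g$ is at least as smooth as $L$ indicates, and (C3) says that it is no smoother. Define
\[
\omega=\frac{\sqrt{\log m}}{\sigma},\qquad \delta_m=\frac{2L(\omega)}{\omega^2},\qquad
\Gamma=\frac{g(0)\,\phi_{\sigma^2}(t_o)}{\ell(t_o)-\alpha_S}.
\]

\begin{theorem}\label{price}
Assume model (\ref{m2}), conditions (C1)--(C3) and $t_o>0$. Then RTC$(\cN)$ satisfies
\[
R/m=r_o-\{\Gamma+o_P(1)\}\delta_m,
\]
and every $\cN$-valid sequence of threshold procedures satisfies
\[
R/m\le r_o-\{\Gamma+o_P(1)\}\delta_m.
\]
If $G$ is symmetric about zero, the last bound holds for all $\cN$-valid procedures, whether or not they use a threshold.
\end{theorem}

The procedure attains this bound without being told $L$. The proof shows that $\delta_m$ is the amount of extra error variance that the data cannot exclude, and $\Gamma$ converts it into lost discoveries. It also shows that the loss is $o_P(\delta_m)$ when $\sigma$ is known, so the whole leading term is due to the unknown variance. Table \ref{tab} gives examples, which are verified in the Appendix. The first row is the working model of \citet{yh}.

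\begin{table}[h]\centering
\begin{tabular}{|l|c|c|}\hline
$G$ & $L(\xi)$ & $\delta_m$, to first order\\ \hline
asymmetric Laplace, any parameters & $\log\xi$ & $\sigma^2\log\log m/\log m$\\ \hline
Student $t_\nu$ with scale $\tau$ & $\tau\sqrt\nu\,\xi$ & $2\tau\sigma\sqrt{\nu/\log m}$\\ \hline
logistic with scale $\tau$ & $\pi\tau\xi$ & $2\pi\tau\sigma/\sqrt{\log m}$\\ \hline
stable, $\hat g(\xi)=e^{-|\tau\xi|^p}$, $0<p<2$ & $(\tau\xi)^p$ & $2\tau^p\sigma^{2-p}(\log m)^{p/2-1}$\\ \hline
\end{tabular}
\caption{With an unknown variance, the smallest possible loss of power is $\Gamma\delta_m$ to first order.}
\label{tab}
\end{table}

\section{Symmetric Errors with Unknown Distribution}

We now require validity under every symmetric error distribution, however heavy-tailed or discrete. Let $M(z)=\int e^{z\theta}dG(\theta)$ for complex $z$. For real $\kappa$, let $G_\kappa(d\theta)=e^{\kappa\theta}G(d\theta)/M(\kappa)$ be the exponential tilt of $G$.

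\begin{theorem}\label{sym}
Suppose that $G$ has no normal factor and that $\int\exp(|\theta|^p)\,dG<\infty$ for some $p>1$. If
\begin{equation}
M(z)\text{ and }M(-z)\text{ have no common zero},
\label{skew}
\end{equation}
then in model (\ref{m2}) RTC$(\cS)$ has $R/m\to r_o$ in probability. Whether or not $G$ satisfies (\ref{skew}), the tilt $G_\kappa$ satisfies all of these hypotheses for all but countably many $\kappa$.
\end{theorem}

For these $G$, an analyst who assumes only symmetry does as well in the limit as an oracle who knows $G$, knows that the errors are normal and knows their variance. To obtain a rate we use a quantitative form of (\ref{skew}): for some $c,k>0$ and all $z=x+iy$,
\begin{equation}
\max\left\{\frac{|M(z)|}{M(x)},\frac{|M(-z)|}{M(-x)}\right\}\ge c\,(1+|z|)^{-k}.
\label{qskew}
\end{equation}

\begin{theorem}\label{rate}
Assume model (\ref{m2}) and $t_o>0$. Suppose that $G$ has bounded support, satisfies (\ref{qskew}), and has a continuous density $g$ with $g(0)>0$ and $\hat g$ integrable. Then there is a constant $C=C(G,\sigma,\alpha_S)$ such that, with probability tending to one, RTC$(\cS)$ has
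\[
R/m\ge r_o-C\,\frac{(\log\log m)^3}{\log m}.
\]
\end{theorem}

Every nonzero tilt of a symmetric triangular density satisfies (\ref{qskew}) with $k=2$. Indeed, after scaling, its moment generating function is proportional to $\sinh^2(z+\kappa)/(z+\kappa)^2$, and we have $|\sinh(x+iy)|\ge|\sinh x|$ and $\max(|\kappa+x|,|\kappa-x|)\ge|\kappa|$. The next proposition gives many more examples.

\begin{proposition}\label{generic}
Let $g$ be an absolutely continuous density on $\mathbb R$ that vanishes outside $[a,b]$. Suppose that $g'$ has bounded variation, $g'(a+)>0>g'(b-)$ and $g(0)>0$. Then for Lebesgue almost every $\kappa$, $G_\kappa$ satisfies (\ref{qskew}) and the density conditions of Theorem \ref{rate}.
\end{proposition}

Some skewness and some restriction on the tails are both needed.

\begin{proposition}\label{neg}
Assume model (\ref{m2}). If $G$ is symmetric about zero, then $\Pi_\cS(\alpha_S)=0$. If $G$ satisfies (C1) and $t_o>0$, then $\Pi_\cS(\alpha_S)<r_o$.
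\end{proposition}

The asymmetric Laplace distributions are the tilts of a Laplace distribution, and they satisfy (C1). So the conclusion of Theorem \ref{sym} about tilts fails for exponential tails. In that family, an unknown variance costs nothing in the limit, but an unknown error shape costs a positive fraction of the discoveries whenever $t_o>0$.

\section{Discussion}

Tight sign error control does not require true nulls from which to learn the error distribution. When only the variance is unknown, the roughness of $G$ limits how much of the data can be attributed to error. When the whole distribution is unknown, skewness and light tails play that role. The error guarantee depends on none of these features, so an unfavorable $G$ costs only power.

The results have several limitations. The power statements hold at a fixed $G$ and are not uniform, and the rates are logarithmic. We have not studied performance at moderate $m$. For RTC$(\cN)$, the supremum in Step 2 is a linear program in $H$ for each variance. For RTC$(\cS)$ it is a nonconvex problem, for which we give no efficient algorithm. We do not know whether the rate in Theorem \ref{rate} is sharp. Finally, Lemma \ref{mono} uses the same threshold for both signs, so our results do not cover the asymmetric acceptance regions that \citet{yh} also consider.

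\section*{Appendix}

Constants $C$ and $c$ may change from line to line and do not depend on $m$. We set $\sgn(0)=1$.

\begin{proof}[Proof of Lemma \ref{mono}]
Let $\theta\sim H$, $\zeta\sim S$ and $\varepsilon\sim Q$ be independent. Then $|\theta+\zeta|\ge|\theta|+\sgn(\theta)\zeta$, and $-\sgn(\theta)\zeta$ has distribution $S$ and is independent of $\theta$. Hence
\[
\Pr(\varepsilon>t+|\theta+\zeta|)\le\Pr(\varepsilon-\sgn(\theta)\zeta>t+|\theta|)=e(t;H,S*Q).
\]
The first inequality is strict on the event $\sgn(\theta)(\theta+\zeta)<0$, which has positive probability in both listed cases. So the second is strict when $Q$ is a nondegenerate normal distribution. If $Q=N_0$ and $S=N_s$ with $s>0$, the left side is zero and the right side is positive.
\end{proof}

\begin{proof}[Proof of Theorem \ref{valid}]
The empirical distribution function of $m$ independent variables is everywhere within $\eta_m$ of its mean, except with probability $1/(2m)$. This follows from Hoeffding's inequality, applied to its values and left limits at the $j/m$ quantiles of the mean, together with monotonicity.

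Apply this to the $Y_i$ and to the variables $X_i=-\sgn(\theta_i)\varepsilon_i-|\theta_i|$. We have $E(t)\le\#\{i:X_i>t\}$, with equality if no $\theta_i$ is zero. Let $G_m$ be the empirical distribution of the $\theta_i$. With probability at least $1-1/m$, we have $(G_m,Q)\in\cC$ and $E(t)/m\le e(t;G_m,Q)+\eta_m$ for all $t$. If $\alpha_S>1/m$, then $\text{SEP}\le\alpha_S-1/m$ on this event, which gives both claims. If $\alpha_S\le1/m$, no sign is ever inferred.
\end{proof}

For the power calculations, define the nonrandom quantities
\[
\cC_m=\{(H,Q):Q\in\cQ,\ \|H*Q-F\|\le2\eta_m\},\qquad\bar e_m(t)=\sup_{\cC_m}e(t;H,Q).
\]
In the next two lemmas $\cQ$ is as in Theorem \ref{envelope}.

\begin{alemma}\label{reduce}
The following hold in model (\ref{m2}).

(a) If $t_m$ is nonrandom and $\bar e_m(t_m)\le\alpha_Sr(t_m)-4\eta_m$, then RTC$(\cQ)$ has $R/m\ge r(t_m)-3\eta_m$ with probability tending to one.

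(b) Let $H_m(\{0\})=0$ and $Q_m\in\cQ$, and suppose that the total variation distance between the $m$-fold products of $H_m*Q_m$ and $F$ tends to zero. If $e(t;H_m,Q_m)\ge\alpha_Sr(t)+4\eta_m$ on an interval $I_m$, then every $\cQ$-valid sequence of threshold procedures has $\Pr(\hat t\in I_m)\to0$.
\end{alemma}

\begin{proof}
With probability tending to one, $\|F_m-F\|\le\eta_m$. Then $\emptyset\ne\cC\subset\cC_m$ and $|R(t)/m-r(t)|\le2\eta_m$ for all $t$.

For (a), let $t'$ be the smallest $|Y_i|$ above $t_m$. There are no ties almost surely, so $R(t')=R(t_m)-1$. Since $e(t;H,Q)$ is nonincreasing in $t$, the point $t'$ satisfies the inequality in Step 2.

For (b), generate the data from $(H_m,Q_m)$. The bound on $R(t)$ still holds with probability tending to one. So does the bound $E(t)/m\ge e(t;H_m,Q_m)-\eta_m$ for all $t$. On these events $\hat t\in I_m$ implies $\text{SEP}>\alpha_S$. Validity gives $\Pr(\hat t\in I_m)\to0$, and the total variation bound transfers this to model (\ref{m2}).
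\end{proof}

\begin{alemma}\label{compact}
Every sequence $(H_m,Q_m)\in\cC_m$ has a subsequence that converges weakly to a factorization $(H,Q)$. Along it, $e(t_m;H_m,Q_m)\to e(t;H,Q)$ whenever $t_m\to t$. In particular $\bar e_m(t)\to\bar e(t)$.
\end{alemma}

\begin{proof}
Given $\theta$ and $|\varepsilon|$, the event $\theta\varepsilon\ge0$ has probability at least $1/2$. Therefore
\begin{equation}
\Pr(|\theta|\vee|\varepsilon|>x)\le2\Pr(|\theta+\varepsilon|>x).
\label{tails}
\end{equation}
This gives tightness, and any limit is a factorization. Since $F$ has no atoms, one of $H$ and $Q$ has none. So $\varepsilon-|\theta|$ has no atoms in the limit, and the probabilities converge.
\end{proof}

\begin{proof}[Proof of Theorem \ref{envelope}]
Fix $\gamma>0$. The set $I=\{t:r(t)\ge\Pi_\cQ(\alpha_S)+\gamma\}$ is compact. Each $t\in I$ has a factorization $(H,Q)$ for which $e(\cdot;H,Q)-\alpha_Sr$ is bounded below by a positive constant on a neighborhood of $t$. If $H(\{0\})>0$, then $Q\le F/H(\{0\})$ has a density. In that case we move the atom to a positive point so close to zero that $H*Q$ changes by $o(1/m)$ in total variation and $e$ changes uniformly by $o(1)$. Lemma \ref{reduce}(b), applied to a finite cover of $I$, gives $\Pr(\hat t\in I)\to0$.

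For attainment we may assume that $\Pi_\cQ(\alpha_S)>\gamma$. By continuity there is a $t$ with $\bar e(t)<\alpha_Sr(t)$ and $r(t)>\Pi_\cQ(\alpha_S)-\gamma$. Now apply Lemmas \ref{compact} and \ref{reduce}(a).
\end{proof}

\begin{proof}[Proof of Proposition \ref{iff}]
Suppose that $H*N_s=F$. Comparing characteristic functions gives $G=H*N_{s-\sigma^2}$ if $s>\sigma^2$, and $H=G*N_{\sigma^2-s}$ otherwise. If $G$ has no normal factor, only the second case occurs, and Lemma \ref{mono} gives $\bar e=e$. Then $\Pi_\cN$ is continuous, because MSER is continuous and strictly decreasing, and Theorem \ref{envelope} applies.

If $G=G_0*N_s$ with $s>0$, then $e(t;G_0,N_{\sigma^2+s})>e(t)\ge\alpha_Sr(t)$ on $[0,t_o]$. By continuity, $\bar e>\alpha_Sr$ on a longer interval.
\end{proof}

The classes $\cN$ and $\cS$ are closed under scaling, so from now on we take $\sigma=1$ and $\omega=\sqrt{\log m}$. If $t_o>0$ and $r(t_m)=r_o-d_m$ with $d_m\to0$, then
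\begin{equation}
e(t_m)-\alpha_Sr(t_m)=-\{\ell(t_o)-\alpha_S+o(1)\}d_m.
\label{slope}
\end{equation}

Let $D_H(h)=\sup_xH([x,x+h])$ be the concentration function of $H$. Fix a smooth even function $a$, supported in $[-1,1]$, whose Fourier transform is nonnegative and is at least $1$ on $[-1,1]$. For every $\Omega>0$,
\begin{equation}
\Omega D_H(1/\Omega)\le\sup_x\Big|\int a(\xi/\Omega)e^{-i\xi x}\hat H(\xi)\,d\xi\Big|,\qquad
\sup_x\int\frac{dH(\theta)}{1+\Omega^2(\theta-x)^2}\le CD_H(1/\Omega).
\label{conc}
\end{equation}
Also fix a smooth even function $b$ with $0\le b\le1$, supported in $[-1,1]$ and equal to $1$ on $[-1/2,1/2]$. Let $K_\Omega$ be the kernel with Fourier transform $b(\xi/\Omega)$.

\begin{alemma}\label{expand}
Let $\hat g$ be integrable, let $t_m\to t_o$, and let $H=H_m$, $v=v_m$ and $u=u_m>0$ satisfy $|v|\le u\to0$. Suppose that, for each fixed $A$ and all functions $p=p_m$ supported in $|\xi|\le Au^{-1/2}$ with $p$ and $p'$ uniformly bounded,
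\begin{equation}
\sup_x\Big|\int p(\xi)e^{-i\xi x}\{\hat H(\xi)-\hat g(\xi)e^{v\xi^2/2}\}\,d\xi\Big|=o(u)\Big(1+\int\xi^2|p\hat g|\,d\xi\Big).
\label{match}
\end{equation}
Then $D_H(\sqrt u)=O(\sqrt u)$ and
\[
e(t_m;H,N_{1+v})=e(t_m)+g(0)\phi(t_o)v+o(u).
\]
\end{alemma}

\begin{proof}
Put $\Omega=Au^{-1/2}$. On $|\xi|\le\Omega$ we have $e^{v\xi^2/2}\le e^{A^2/2}$. So (\ref{conc}), (\ref{match}) and dominated convergence give $\limsup\Omega D_H(1/\Omega)\le C\int|\hat g|$, with $C$ independent of $A$. Taking $A=1$ proves the first claim.

Let $\psi_s(\theta)=\Phi(-(t_m+|\theta|)/\sqrt s)$, where $\Phi$ is the standard normal distribution function, so that $e(t_m;H,N_s)=\int\psi_s\,dH$. For $s$ near $1$, the distributional derivative $\psi_s''$ is a signed measure with bounded total variation. In particular $|\hat\psi_s(\xi)|\le C/(1+\xi^2)$. Define $J$ by $\hat J(\xi)=(b(\xi)-1)/\xi^2$. Since $\hat J$ and $\hat J''$ are integrable, $|J(x)|\le C/(1+x^2)$. Also $\psi_s-\psi_s*K_\Omega=\Omega^{-1}\psi_s''*J(\Omega\,\cdot)$. Hence, for large $m$,
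\[
\int|\psi_s-\psi_s*K_\Omega|\,dH\le C\Omega^{-1}D_H(1/\Omega)\le Cu/A^2.
\]
The same bound holds for $G$, whose density is bounded.

The function $\psi_s$ solves the heat equation away from zero, and its derivative jumps by $-2\phi_s(t_m)$ at zero. Thus $\partial_s\hat\psi_s=-\xi^2\hat\psi_s/2+\phi_s(t_m)$, and so
\[
e^{v\xi^2/2}\hat\psi_{1+v}(\xi)-\hat\psi_1(\xi)=\int_0^v\phi_{1+w}(t_m)e^{w\xi^2/2}\,dw.
\]
Applying (\ref{match}) with $p(\xi)=\hat\psi_{1+v}(\xi)b(\xi/\Omega)$ gives
\[
\int\psi_{1+v}*K_\Omega\,dH-\int\psi_1*K_\Omega\,dG
=\frac1{2\pi}\int b(\xi/\Omega)\hat g(\xi)\int_0^v\phi_{1+w}(t_m)e^{w\xi^2/2}\,dw\,d\xi+o(u).
\]
By dominated convergence the right side is $g(0)\phi(t_o)v+o(u)$. Finally let $A\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{price}]
Note that $\delta_m\to0$ and $\delta_m\omega^2\to\infty$. By (C3), $G$ has no normal factor.

\emph{Step 1: the largest variance consistent with the data.} Let $(H,N_{1+v})\in\cC_m$ with $v\to0$, and fix $\gamma\in(0,1/4)$. Let $p$ be supported in $|\xi|\le(1-\gamma)\omega$, with $p$ and $p'$ bounded. Put $W(y)=\int p(\xi)e^{(1+v)\xi^2/2+i\xi y}\,d\xi$. Then
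\[
\int p(\xi)e^{-i\xi x}\{\hat H(\xi)-\hat g(\xi)e^{v\xi^2/2}\}\,d\xi=\int W(y-x)\,d(H*N_{1+v}-F)(y).
\]
Integration by parts, the Cauchy--Schwarz inequality and Plancherel's theorem bound the absolute value of this, uniformly in $x$, by
\begin{equation}
2\eta_m\int|W'|\le C\eta_m\omega^3e^{(1+v)(1-\gamma)^2\omega^2/2}=O(m^{-\gamma/3}).
\label{four}
\end{equation}
In particular (\ref{match}) holds with $u=\max(|v|,\delta_m)$.

We claim that $v\le(1+o(1))\delta_m$. We may assume that $v\omega^2\ge4$. Then (\ref{conc}) and (\ref{four}), with $\Omega=v^{-1/2}$, give $D_H(1/\omega)\le D_H(\sqrt v)\le C\sqrt v$. Let $b_1\ge0$ be smooth, supported in $[1-2\gamma,1-\gamma]$ and of integral one. Its Fourier transform decays rapidly, so
\[
\Big|\int b_1(\xi/\omega)e^{-i\xi x_0}\hat H(\xi)\,d\xi\Big|\le C\omega D_H(1/\omega)\le C\omega\sqrt v.
\]
By (\ref{four}) and (C3), the left side is at least
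\[
\exp\{(1-2\gamma)^2v\omega^2/2-(1+o(1))L(\omega)\}-o(1).
\]
Since $L(\omega)\to\infty$ and $\gamma$ is arbitrary, the claim follows on taking logarithms.

\emph{Step 2: power of the procedure.} We show that, whenever $t_m\to t_o$,
\begin{equation}
\bar e_m(t_m)\le e(t_m)+\{g(0)\phi(t_o)+o(1)\}\delta_m.
\label{upper}
\end{equation}
Take $(H,N_{1+v})\in\cC_m$ within $o(\delta_m)$ of the supremum. By Lemma \ref{compact} it is enough to consider subsequences along which the pair converges to a factorization, and then $\lim v\le0$. If the limit is negative, Lemma \ref{mono} shows that $e(t_m;H,N_{1+v})$ tends to a number below $e(t_o)$. If it is zero, Lemma \ref{expand} gives
\[
e(t_m;H,N_{1+v})-e(t_m)=g(0)\phi(t_o)v+o(|v|)+o(\delta_m).
\]
Since $g(0)>0$, Step 1 now gives (\ref{upper}).

Choose $t_m$ with $r(t_m)=r_o-c_1\delta_m$, where $c_1>\Gamma$. By (\ref{slope}), (\ref{upper}) and Lemma \ref{reduce}(a), $R/m\ge r_o-c_1\delta_m-3\eta_m$ with probability tending to one. If the variance is known, then $v=0$ and any $c_1>0$ will do.

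\emph{Step 3: an alternative with a larger variance.} Fix $\gamma\in(0,1/4)$ and put
\[
s=\gamma/2,\qquad v=(1-2\gamma)(1+2\gamma)^{-4}\delta_m,\qquad v_0=v/(1+vs).
\]
Let $b_2$ be smooth and even, with $0\le b_2\le1$, equal to $1$ on $|\xi|\le1+\gamma$ and to $0$ on $|\xi|\ge1+2\gamma$. Let $B$ be the kernel with transform $b_2(\xi/\omega)$. Define $k_0$, $k$ and $h$ by
\[
\hat k_0(\xi)=(1+vs)^{-1/2}e^{v_0\xi^2/2}b_2(\xi/\omega),\qquad k(y)=k_0(y)e^{-sy^2/2},\qquad h=g*k.
\]

We first show that $h$ is positive. With $T=\sum_{j\ge0}(-v_0/2)^j(d/dy)^{2j}/j!$,
\[
h(x)/g(x)=(1+vs)^{-1/2}\,T(g_x*B)(0).
\]
Bernstein's inequality \citep{boas} says that $\sup|f'|\le\xi\sup|f|$ for $f$ of type $\xi$. For such $f$ it gives $\sup|Tf-f|\le(e^{v\xi^2/2}-1)\sup|f|$.

Let $\xi_j=\xi_0(1+\gamma)^j$, with $\xi_0$ large and fixed. By (C2), choose $f_j$ of type $\xi_j$ within $e^{-(1-\gamma)L(\xi_j)}$ of $g_x$. Let $n$ be the first index with $\xi_n\ge\omega$. Since $f_n*B=f_n$,
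\[
g_x*B=f_0+\sum_{j<n}(f_{j+1}-f_j)+(g_x-f_n)*B.
\]
Number the terms after $f_0$ by $j=0,\ldots,n$. Term $j$ has type $(1+2\gamma)\xi_j$ and is bounded by $Ce^{-(1-\gamma)L(\xi_j)}$. The monotonicity assumptions on $L$ give $L(\xi_j)/\xi_j^2\ge\delta_m/\{2(1+\gamma)^2\}$, and hence
\[
v(1+2\gamma)^2\xi_j^2/2\le(1-2\gamma)L(\xi_j).
\]
After applying $T$, these terms therefore sum to at most $C\sum_je^{-\gamma L(\xi_j)}$ in absolute value. This is as small as we please for large $\xi_0$. The $g_x$ are uniformly bounded by (C1), so $Tf_0(0)=f_0(0)+o(1)$, and $f_0(0)$ is as close as we please to $g_x(0)=1$. Thus $h/g\to1$ uniformly.

Next let $d=k*\phi_{1+v}-\phi$. We have $\hat k=\hat k_0*\phi_s$, and this convolution would equal $e^{v\xi^2/2}$ if $b_2$ were identically one. Hence
\[
\hat d(\xi)=-(1+vs)^{-1/2}e^{-(1+v)\xi^2/2}\int e^{v_0w^2/2}\{1-b_2(w/\omega)\}\phi_s(\xi-w)\,dw.
\]
This function is entire. The integral of its modulus along either line $\im\xi=\pm(c_0+1)$ is at most
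\[
C\int_{|w|\ge(1+\gamma)\omega}\exp\Big\{\frac{vw^2}2-\frac{w^2}{2(1+s)}\Big\}\,dw\le Cm^{-(1+\gamma)/2}.
\]
Shifting the contour in the inversion formula gives $|d(y)|\le Cm^{-(1+\gamma)/2}e^{-(c_0+1)|y|}$. By (C1), we have $|g*d|\le Cm^{-(1+\gamma)/2}g$ and $g*\phi\ge cg$. Also $\int h=1+\int d$.

Let $H_m$ have density $h/\int h$. The likelihood ratio of $H_m*N_{1+v}$ to $F$ is then uniformly $1+O(m^{-(1+\gamma)/2})$. So the chi-squared divergence between their $m$-fold products tends to zero, and $(H_m,N_{1+v})\in\cC_m$ for large $m$.

\emph{Step 4: the converse.} Let $r(t_m)=r_o-c_1\delta_m$ with $c_1<\Gamma$, and take $\gamma$ small. Lemma \ref{expand} and (\ref{slope}) show that the MSER of $(H_m,N_{1+v})$ at $t_m$ is at least $\alpha_S+c\delta_m$ for some $c>0$. This MSER is decreasing, so the same bound holds on $[0,t_m]$. Lemma \ref{reduce}(b) gives $\Pr(\hat t\le t_m)\to0$. Hence $R/m\le r_o-c_1\delta_m+2\eta_m$ with probability tending to one.

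If $G$ is symmetric, then so is $H_m$. Under this alternative, given the data, the $\theta_i$ are independent. The sign of $Y_i$ is then the more probable sign of $\theta_i$, and its error probability decreases with $|Y_i|$. For an arbitrary procedure making $R$ inferences, choose $\hat t$ with $R(\hat t)=R$. The conditional mean number of its errors is at least $\mathbb E[E(t)\mid\boldsymbol Y]$ evaluated at $t=\hat t$. By Jensen's inequality,
\[
\sup_t\big|\mathbb E[E(t)\mid\boldsymbol Y]/m-e(t;H_m,N_{1+v})\big|=O_P(\eta_m).
\]
The actual number of errors is within $O_P(\sqrt m)$ of its conditional mean. Since $\eta_m=o(\delta_m)$, the proof of Lemma \ref{reduce}(b) again gives $\Pr(\hat t\le t_m)\to0$.
\end{proof}

\begin{proof}[Verification of Table \ref{tab}]
Condition (C1) holds in each case, since the tails are exponential or polynomial and the transforms below are integrable.

For an asymmetric Laplace density with mode $x_0$, the quantity $\xi^2e^{-i\xi x_0}\hat g(\xi)$ has a positive limit, which gives (C3). The functions $g_x$ are uniformly Lipschitz, so $|g_x-g_x*K_\xi|\le C/\xi$, which gives (C2).

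The Student and logistic densities are analytic on $|\im z|<d_0$, with $d_0=\tau\sqrt\nu$ and $d_0=\pi\tau$ respectively. For each $d_1<d_0$ they satisfy $|g(x+iy)|\le Cg(x)$ on $|y|\le d_1$. So $|\hat g_x(\xi)|\le Ce^{-d_1|\xi|}$, and truncating the inversion integral gives (C2). Their characteristic functions are positive and equal to $e^{-(1+o(1))d_0|\xi|}$, which gives (C3).

For a stable density, (C3) is immediate and $g(x)\asymp(1+|x|)^{-1-p}$. Cut off $\hat g$ smoothly between $(1-2\gamma)\xi$ and $(1-\gamma)\xi$. After three integrations by parts, this changes $g(x)$ by at most $e^{-(1+o(1))L((1-2\gamma)\xi)}g(x)$. Similarly, $e^{-sy^2/2}$ is within $e^{-c\xi^2}(1+|y|)^{-3}$ of a function of type $\gamma\xi$. Multiplying the two approximations and letting $\gamma\to0$ gives (C2).
\end{proof}

\begin{proof}[Proof of Theorem \ref{sym}]
Let $(H,Q)$ be a factorization with $Q\in\cS$. By (\ref{tails}), the moment generating functions $M_H$ and $M_Q$ are entire and of finite order, and $M_H(z)M_Q(z)=M(z)e^{z^2/2}$. Since $M_Q$ is even, any zero of it would be a common zero of $M(z)$ and $M(-z)$. So it has none, and by Hadamard's theorem it is the exponential of a polynomial. Marcinkiewicz's theorem \citep{lukacs} says that a characteristic function of this form has a polynomial of degree at most two. Thus $Q\in\cN$, and the proof of Proposition \ref{iff} gives $\bar e=e$ and the first claim.

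Tilting preserves the tail condition, with a smaller $p>1$. It also preserves the absence of a normal factor, because it commutes with convolution and only shifts a normal distribution. Condition (\ref{skew}) fails for $G_\kappa$ only if $2\kappa$ is the sum of two zeros of $M$, and there are countably many such sums.
\end{proof}

The next proof begins with the truncation used in Sapogov's stability theorem for normal factors \citep[see][]{lo}. The reflection in Step 2 is adapted from the work of \citet{ms} and \citet{ef} on Marcinkiewicz's theorem. The coefficient bound that follows it is the classical one for typically real functions.

\begin{proof}[Proof of Theorem \ref{rate}]
By (\ref{slope}) and Lemma \ref{reduce}(a), it suffices to find $C$ such that, for all $t_m\to t_o$ and all sequences $(H,Q)\in\cC_m$, eventually
\begin{equation}
e(t_m;H,Q)\le e(t_m)+C(\log\omega)^3/\omega^2.
\label{goal}
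\end{equation}
We may pass to a subsequence converging to a factorization. A distribution with bounded support has no normal factor, so by the preceding proof the limit of $Q$ is $N_s$ with $s\le1$. If $s<1$, Lemma \ref{mono} gives (\ref{goal}). We therefore assume that $Q\to N_1$.

\emph{Step 1: $M_Q$ has no zeros in a large disc.} Condition both $H$ and $Q$ on $[-\omega,\omega]$, keeping their names. By (\ref{tails}) this changes each by $O(e^{-\omega^2/3})$ in total variation, which is negligible in (\ref{goal}). Now $\|H*Q-F\|\le Ce^{-\omega^2/3}$, and $H*Q$ is supported in $[-2\omega,2\omega]$. Integration by parts and the normal tail bound for $F$ give
\begin{equation}
|M_H(z)M_Q(z)-M(z)e^{z^2/2}|\le e^{-\omega^2/4}\qquad(z=x+iy,\ |x|\le\omega/50,\ |z|\le2\omega^4).
\label{prod}
\end{equation}

Let $|z|\le\omega/50$. At whichever of $\pm z$ attains the maximum in (\ref{qskew}), the error in (\ref{prod}) is negligible relative to the main term. The same is true at real points. Since $M_Q$ is even, it has no zeros in this disc. We may write
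\[
M_Q(z)=\exp\{z^2/2+U(z)\},\qquad U(z)=\sum_{n\ge2}c_nz^n,
\]
where $U$ is even with real coefficients. Let $V(x,y)=\re U(x+iy)$. At the maximizing point, combine $|M_H(z)|\le M_H(x)$ with (\ref{qskew}) and (\ref{prod}). By evenness, we obtain on the whole disc
\begin{equation}
V(x,y)\ge V(x,0)-\Delta,\qquad\Delta=(k+1)\log\omega.
\label{ridge}
\end{equation}
Also $V\le C\omega^2$, because $|M_Q(z)|\le e^{\omega|x|}$. The Borel--Carath\'eodory and Cauchy inequalities then give $|U'|\le C\omega$ on $|z|\le\omega/100$.

\emph{Step 2: the variance controls the higher cumulants.} Put $X=\omega/200$ and $\rho=\omega/(800\log\omega)$, and fix $y_0\in(0,\rho]$. On the rectangle $|x|\le X$, $0\le y\le y_0$, consider the harmonic function
\[
V(x,y_0+y)-V(x,y_0-y)+\frac{\Delta y}{y_0}+2C\omega y_0\sin\Big(\frac{\pi y}{2y_0}\Big)\frac{\cosh(\pi x/(2y_0))}{\cosh(\pi X/(2y_0))}.
\]
It vanishes on the bottom edge. It is nonnegative on the top edge by (\ref{ridge}), and on the sides by the bound on $U'$. So it is nonnegative, and so is its $y$-derivative at $y=0$. For $|x|\le\rho$ the ratio of hyperbolic cosines is at most $2\omega^{-3}$. It follows that $y_0V_y(x,y_0)\ge-\Delta$ for large $m$. Since $V$ is even in $y$, we have $yV_y\ge-\Delta$ on $|z|\le\rho$.

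On the circle $z=\rho e^{i\varphi}$,
\[
P(\varphi):=yV_y=-\sin\varphi\sum_{n\ge2}nc_n\rho^n\sin((n-1)\varphi).
\]
Put $v=2c_2$, so that $Q$ has variance $1+v$. The mean of $P$ is $-v\rho^2/2$, and $P\ge-\Delta$. Therefore
\begin{equation}
v\le2\Delta/\rho^2\le C(\log\omega)^3/\omega^2,
\label{vbound}
\end{equation}
and the mean of $|P|$ is at most $2\Delta+|v|\rho^2/2$. Let $u=\max(|v|,2\Delta/\rho^2)$. Computing Fourier coefficients and using $|\sin j\varphi|\le j|\sin\varphi|$ gives $|c_n|\le3u\rho^{2-n}$. Hence
\begin{equation}
U(z)=vz^2/2+O(u|z|^4/\rho^2)\qquad(|z|\le\rho/2).
\label{cum}
\end{equation}
Since $Q\to N_1$, Fatou's lemma and (\ref{vbound}) give $v\to0$. Thus $u\to0$, while $u\rho^2\to\infty$.

\emph{Step 3: the effect of $H$.} For real $|\xi|\le\rho/2$, (\ref{prod}) and (\ref{cum}) give
\[
\hat Q(\xi)=e^{-(1+v)\xi^2/2+O(u\xi^4/\rho^2)},\qquad
\hat H(\xi)=\hat g(\xi)e^{v\xi^2/2+O(u\xi^4/\rho^2)}+O(e^{-\omega^2/5}).
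\]
On $|\xi|\le Au^{-1/2}$ we have $u\xi^4/\rho^2\le A^2\xi^2/\rho^2=o(u)\xi^2$. So (\ref{match}) holds, and Lemma \ref{expand} gives $D_H(\sqrt u)\le C\sqrt u$ and
\begin{equation}
e(t_m;H,N_{1+v})=e(t_m)+g(0)\phi(t_o)v+o(u).
\label{gauss}
\end{equation}
By (\ref{conc}), we also have $D_Q(2/\rho)\le C/\rho$.

\emph{Step 4: the effect of $Q$.} We show that $e(t_m;H,Q)=e(t_m;H,N_{1+v})+o(u)$. This needs care because $Q$ may be discrete. Let $\bar Q(x)=Q((x,\infty))$ and $\Lambda=\omega^4$. In $e(t_m;H,Q)=\int\bar Q(t_m+|\theta|)\,dH$, write
\[
\bar Q=\bar Q*K_{\rho/2}+(\bar Q-\bar Q*K_\Lambda)+W,\qquad W=\bar Q*(K_\Lambda-K_{\rho/2}).
\]
By Fourier inversion and the formula for $\hat Q$, the first term is uniformly within $O(u/\rho^2+e^{-c\rho^2})=o(u)$ of the tail function of $N_{1+v}$.

Convolving a unit step with $K_\Omega$ changes it by at most $C/(1+\Omega^2x^2)$ at distance $x$ from the jump. The concentration function of $\varepsilon-|\theta|$ is at most $2D_{H*Q}$, by the symmetry of $Q$. So (\ref{conc}) bounds the contribution of the second term by $CD_{H*Q}(1/\Lambda)\le C/\Lambda=o(u)$. The same bound for steps gives $|W|\le CD_Q(2/\rho)\le C/\rho$.

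It remains to integrate $W$. We treat $\theta\ge0$, the other half being the same. Replace $1_{[0,\omega]}(\theta)$ by $\chi=1_{[0,\omega]}*K_{1/\sqrt u}$. This changes the integral by at most
\[
C\rho^{-1}D_H(\sqrt u)\le C\sqrt u/\rho=o(u).
\]
The transform of $W$ is supported in $\rho/4\le|\xi|\le\Lambda$ and is bounded there by $|\hat Q(\xi)|$. The transform of $\chi$ is supported in $|\zeta|\le u^{-1/2}$ and is bounded by $\omega$. Hence
\begin{equation}
\Big|\int W(t_m+\theta)\chi(\theta)\,dH\Big|\le C\omega^6\sup\big\{|\hat Q(\xi)\hat H(\xi+\zeta)|:\rho/4\le|\xi|\le\Lambda,\ |\zeta|\le u^{-1/2}\big\}.
\label{cross}
\end{equation}

Fix such $\xi$ and $\zeta$, and consider the disc with center $i\xi$ and radius $\lambda=\rho/20$. On it, $|M_H|$ and $|M_Q|$ are at most $e^{\lambda^2}$, since they are bounded by their values at $\re z$, to which (\ref{prod}) and (\ref{cum}) apply. Since $|\xi|\ge5\lambda$, (\ref{prod}) also gives $|M_HM_Q|\le e^{-7\lambda^2}$ on the disc. So $\lambda^2-\log|M_H|$ and $\lambda^2-\log|M_Q|$ are nonnegative and superharmonic, with sum at least $9\lambda^2$.

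Within distance $\lambda/3$ of the center the Poisson kernel is at least $1/2$, so there each of these functions is at least half of its boundary average. As $|\zeta|=o(\rho)$, this yields
\[
2\lambda^2-\log|\hat Q(\xi)\hat H(\xi+\zeta)|\ge9\lambda^2/2.
\]
Thus (\ref{cross}) is $O(\omega^6e^{-2\lambda^2})=o(u)$.

Combining this step with (\ref{gauss}) gives $e(t_m;H,Q)=e(t_m)+g(0)\phi(t_o)v+o(u)$. Since $g(0)>0$, the bound (\ref{vbound}) and the definition of $u$ give (\ref{goal}).
\end{proof}

\begin{proof}[Proof of Proposition \ref{generic}]
Let $P(z)=z^2M(z)=\int e^{z\theta}\,dg'(\theta)$, and let $Z$ be its zero set. The finite signed measure $dg'$ has atoms at $a$ and $b$. So there is an $x_1$ such that $|P(x+iy)|\ge cM(x)$ for $|x|\ge x_1$, uniformly in $y$. Also $P$ is bounded on every vertical strip, which shows that each $G_\kappa$ has an integrable characteristic function.

The vertical translates of $P$ form a normal family in which no limit vanishes identically. By Hurwitz's theorem, the number of zeros in a horizontal strip of width four is bounded by some $n$. Dividing out the nearby zeros and using normality again gives $|P(z)|\ge c\min\{1,\operatorname{dist}(z,Z)\}^n$ for $|x|\le x_1$. Thus, for all $z$,
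\[
|M(z)|/M(x)\ge c(1+|z|)^{-2}\min\{1,\operatorname{dist}(z,Z)\}^n.
\]
Each $z_1\in Z$ has at most $n$ partners $z_2\in Z$ with $|\im(z_1+z_2)|\le1$, and $\sum_{z_1\in Z}(1+|z_1|)^{-2}<\infty$. By the Borel--Cantelli lemma, for almost every $\kappa$ there is a $c_\kappa>0$ such that
\[
|z_1+z_2-2\kappa|\ge c_\kappa(1+|z_1|)^{-2}\qquad\text{for all }z_1,z_2\in Z.
\]
Then one of $\kappa+z$ and $\kappa-z$ is at distance at least $c(1+|z|)^{-2}$ from $Z$. This gives (\ref{qskew}) for $G_\kappa$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{neg}]
If $G$ is symmetric, then $(N_0,F)$ is a factorization, and $e(t;N_0,F)=r(t)/2$ for all $t$.

Under (C1), let $Tf(x)=\{f(x+1)+f(x-1)\}/2$, so that $Tg\le C_1g$ with $C_1=C_0e^{c_0}$. Put $\gamma=1/(3C_1)$ and $h=(1+\gamma)\sum_{j\ge0}(-\gamma T)^jg$. Then $h\ge g/2$ and $\int h=1$. Let $H$ have density $h$. We have $G=H*S$, where $S$ puts masses proportional to $\gamma/2,1,\gamma/2$ at $-1,0,1$. By Lemma \ref{mono}, $e(t;H,S*N_1)>e(t)\ge\alpha_Sr(t)$ on $[0,t_o]$. By continuity, $\bar e>\alpha_Sr$ on a longer interval.
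\end{proof}

\begin{thebibliography}{99}

\bibitem[Barber and Cand\`es(2015)]{bc} Barber, R. F. and Cand\`es, E. J. (2015). Controlling the false discovery rate via knockoffs. \emph{Ann. Statist.} 43, 2055--2085.

\bibitem[Benjamini and Yekutieli(2005)]{by} Benjamini, Y. and Yekutieli, D. (2005). False discovery rate-adjusted multiple confidence intervals for selected parameters. \emph{J. Amer. Statist. Assoc.} 100, 71--81.

\bibitem[Boas(1954)]{boas} Boas, R. P. (1954). \emph{Entire Functions}. Academic Press.

\bibitem[Butucea and Matias(2005)]{bm} Butucea, C. and Matias, C. (2005). Minimax estimation of the noise level and of the deconvolution density in a semiparametric convolution model. \emph{Bernoulli} 11, 309--340.

\bibitem[Delaigle and Hall(2016)]{dh} Delaigle, A. and Hall, P. (2016). Methodology for non-parametric deconvolution when the error distribution is unknown. \emph{J. R. Stat. Soc. B} 78, 231--252.

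\bibitem[Donoho(1988)]{donoho} Donoho, D. L. (1988). One-sided inference about functionals of a density. \emph{Ann. Statist.} 16, 1390--1420.

\bibitem[Efron(2004)]{efron} Efron, B. (2004). Large-scale simultaneous hypothesis testing: the choice of a null hypothesis. \emph{J. Amer. Statist. Assoc.} 99, 96--104.

\bibitem[Eremenko and Fryntov(2021)]{ef} Eremenko, A. and Fryntov, A. (2021). Stability in the Marcinkiewicz theorem. \emph{J. Math. Phys. Anal. Geom.} 17.

\bibitem[Gelman and Tuerlinckx(2000)]{gt} Gelman, A. and Tuerlinckx, F. (2000). Type S error rates for classical and Bayesian single and multiple comparison procedures. \emph{Comput. Statist.} 15, 373--390.

\bibitem[Ignatiadis and Wager(2022)]{iw} Ignatiadis, N. and Wager, S. (2022). Confidence intervals for nonparametric empirical Bayes analysis. \emph{J. Amer. Statist. Assoc.} 117, 1149--1166.

\bibitem[Jin and Cai(2007)]{jc} Jin, J. and Cai, T. T. (2007). Estimating the null and the proportion of nonnull effects in large-scale multiple comparisons. \emph{J. Amer. Statist. Assoc.} 102, 495--506.

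\bibitem[Kim and Sen(2026)]{ks} Kim, T. and Sen, B. (2026). Empirical Bayes estimation and inference via smooth nonparametric maximum likelihood. arXiv:2603.27843.

\bibitem[Leung and Tran(2022)]{lt} Leung, D. and Tran, N. (2022). Adaptive procedures for directional false discovery rate control. arXiv:2201.05828.

\bibitem[Linnik and Ostrovskii(1977)]{lo} Linnik, Yu. V. and Ostrovskii, I. V. (1977). \emph{Decomposition of Random Variables and Vectors}. American Mathematical Society.

\bibitem[Loper and Regier(2024)]{lr} Loper, J. and Regier, J. (2024). Model-free error assessment for breadth-first studies, with applications to cell-perturbation experiments. arXiv:2208.01745.

\bibitem[Lukacs(1970)]{lukacs} Lukacs, E. (1970). \emph{Characteristic Functions}, 2nd ed. Griffin.

\bibitem[Matias(2002)]{matias} Matias, C. (2002). Semiparametric deconvolution with unknown noise variance. \emph{ESAIM Probab. Stat.} 6, 271--292.

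\bibitem[Michelen and Sahasrabudhe(2019)]{ms} Michelen, M. and Sahasrabudhe, J. (2019). Central limit theorems and the geometry of polynomials. arXiv:1908.09020.

\bibitem[Nie and Wu(2023)]{nw} Nie, Y. and Wu, Y. (2023). Large-scale multiple testing: fundamental limits of false discovery rate control and compound oracle. arXiv:2302.06809.

\bibitem[Roquain and Verzelen(2022)]{rv} Roquain, E. and Verzelen, N. (2022). False discovery rate control with unknown null distribution: is it possible to mimic the oracle? \emph{Ann. Statist.} 50, 1095--1123.

\bibitem[Stephens(2017)]{stephens} Stephens, M. (2017). False discovery rates: a new deal. \emph{Biostatistics} 18, 275--294.

\bibitem[Tukey(1991)]{tukey} Tukey, J. W. (1991). The philosophy of multiple comparisons. \emph{Statist. Sci.} 6, 100--116.

\bibitem[Yu and Hoff(2018)]{yh} Yu, C. and Hoff, P. D. (2018). Adaptive sign error control. arXiv:1801.00152.

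\end{thebibliography}

\end{document}
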